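# A Short Proof of Tight Bounds on Rates of Approximation by an Orthonormal Variable Basis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kůrková and Sanguineti have estimated, from above and from below, the worst case error of $n$-term approximation in an orthonormal basis for functions with prescribed Hilbert and $l_1$ norms. We give a short self-contained proof of their theorem. One construction gives the lower bounds in all three of its cases, with no equation to solve and no parameter to optimize or round. The resulting upper and lower bounds differ by a factor of at most 2 for all values of the norms.**

***Index Terms*—Best $n$-term approximation, Maurey–Jones–Barron bound, orthonormal bases, variable-basis approximation, worst case error.**

## I. INTRODUCTION

A network with $n$ hidden units and a linear output combines $n$ functions chosen freely from a given family. How fast its error can decrease with $n$ is therefore a question about approximation by a variable basis. Maurey (see [1]), Jones [2], and Barron [3] have proved that, in a Hilbert space, the rate $O(1/\sqrt n)$ is achieved on the closed convex hull of any bounded family. Orthonormal families provide a natural test of the tightness of this bound.

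For such families, Mhaskar and Micchelli [4] have estimated the error in terms of the $l_1$ norm of the coefficients, by sorting the coefficients according to size. Kůrková, Savický, and Hlaváčková [5] have found the best constant in finite dimension, together with tight estimates that also involve the Hilbert norm. Kůrková and Sanguineti [6] have carried these results over to infinite dimension. The estimate by the $l_1$ norm alone has since become a standard tool in compressed sensing (see Gilbert *et al.* [7], Needell [8, Lemma 3.1.19], and Foucart and Rauhut [9, Ch. 2]). Jahn and Ullrich [10] have studied the best constants in related inequalities.

Our subject is the main result of [6], its Theorem 4, in which both norms are prescribed. Most of the original proof is spent on the lower bounds, where a function has to match both norms exactly and also be hard to approximate. We meet these requirements separately. A block of $2n-1$ equal coefficients forces a large error, and goes on forcing it when nonnegative coefficients are added. We add the missing $l_1$ mass, and then spread it until the Hilbert norm has the required value.

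Section II fixes the notation, and Section III states the bounds. Section IV compares the argument with the earlier one and identifies what is borrowed. Section V contains the proofs.

## II. PRELIMINARIES

### A. Variable-Basis Approximation

For a subset $G$ of a real normed space $(X,\|\cdot\|)$, we write $\operatorname{span}_n G$ for the set of linear combinations of at most $n$ elements of $G$. If $G$ consists of the functions computable by a hidden unit, these are the input/output functions of networks with at most $n$ such units. The error for a function $f$ and the worst case error for a set $Y\subseteq X$ are

$$\|f-\operatorname{span}_n G\|=\inf_{u\in\operatorname{span}_n G}\|f-u\|,\qquad \delta_{G,n}(Y)=\sup_{f\in Y}\|f-\operatorname{span}_n G\|.$$

### B. Orthonormal Bases

From now on, $X$ is an infinite-dimensional separable real Hilbert space with inner product $f\cdot g$, and $G=\{g_1,g_2,\dots\}$ is an orthonormal basis of $X$. The numbers $f\cdot g_i$ are the *coefficients* of $f$, and $\|f\|_{1,G}=\sum_i|f\cdot g_i|$. We consider the sets

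$$B(b)=\{f\in X:\|f\|_{1,G}\le b\},\qquad S(b,r)=\{f\in X:\|f\|_{1,G}=b,\ \|f\|=r\}.$$

In this notation, the Maurey–Jones–Barron bound gives $\delta_{G,n}(S(b,r))\le\sqrt{(b^2-r^2)/n}$ (see [6, Theorem 2]). We quote it only for comparison.

## III. TIGHT BOUNDS FOR ORTHONORMAL BASES

We begin with an estimate that has the same form for all values of the two norms.

**Theorem 1:** If $0<r\le b$ and $n\ge2$ is an integer, then

$$\min\left\{\frac r2,\ \frac{b-r}{2\sqrt{n-1}}\right\}\ \le\ \delta_{G,n}(S(b,r))\ \le\ \min\left\{r,\ \frac{b-r^2/b}{2\sqrt{n-1}}\right\}. \tag{1}$$

The right-hand side of (1) is at most twice the left-hand side, because

$$b-r^2/b=(b-r)(1+r/b)\le2(b-r). \tag{2}$$

Weakening the lower bound in (1) gives the theorem of Kůrková and Sanguineti, with its original constants and strict inequalities.

**Theorem 2 ([6, Theorem 4]):** Let $0<r\le b$, let $n\ge2$ be an integer, and put $\delta=\delta_{G,n}(S(b,r))$.

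i) For $\frac rb\ge\frac1{\sqrt{2n-1}}$,

$$\frac{b}{4\sqrt{n-1}}\left(1-\frac{r^2}{b^2}\right)\le\delta\le\frac{b}{2\sqrt{n-1}}\left(1-\frac{r^2}{b^2}\right).$$

ii) For $\sqrt n-\sqrt{n-1}\le\frac rb<\frac1{\sqrt{2n-1}}$,

$$\frac r{2\sqrt2}<\delta\le\frac{b}{2\sqrt{n-1}}\left(1-\frac{r^2}{b^2}\right).$$

iii) For $\frac rb<\sqrt n-\sqrt{n-1}$,

$$\frac r{2\sqrt2}<\delta\le r.$$

The hypothesis in [6] is written as $0\le r\le b$, but $r=0$ has to be excluded there too: either $r/b$ is undefined, or $S(b,0)$ is empty and iii) would read $0<\delta\le0$.

The companion result for balls is not needed for Theorem 2, but it follows from the same argument.

**Theorem 3 ([6, Theorem 3]):** If $b>0$ and $n\ge1$ is an integer, then $\delta_{G,n}(B(b))=b/(2\sqrt n)$.

## IV. DISCUSSION

The closest earlier argument is that of [6], which builds on [4] and [5]. We know of no later proof of Theorem 2.

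Our upper bound condenses known ideas. Sorting the coefficients comes from [4]. Setting the largest one aside, and bounding it from below by $r^2/b$, is done in [6]. We apply the arithmetic–geometric mean inequality as in [8, Lemma 3.1.19], which removes the need to prove Theorem 3 first.

The main simplification is in the lower bound. The proof in [6] takes a function with one large coefficient and $k-1$ equal smaller ones. It solves a quadratic equation to match the norms, computes the error exactly, and maximizes a factor of the result over $k$, which leads to $k=2n-1$. For small $r/b$, no function with so few nonzero coefficients has the prescribed norms. A second choice, $k=\lceil b^2/r^2\rceil$, is then needed, along with a separate chain of estimates to control the rounding.

We keep the number $2n-1$ and the shape of the starting function $f_1$ from [6]. The new step is to bound the error on a whole segment of functions at once, by counting the coefficients that an approximant must miss. It then suffices that the segment meets the sphere $\|f\|=r$, and the point where it does so is never computed. All the calculations just listed disappear, and the three cases enter only when constants are compared at the end.

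The lower bound in (1) is also strictly larger than those stated in Theorem 2 whenever $r<b$. On the other hand, our function is not given in closed form and may involve more basis elements than the one in [6]. In infinite dimension this costs nothing.

## V. PROOFS

Throughout this section, $m=n-1$.

### A. Proof of Theorem 1

*Upper bound.* Let $f\in S(b,r)$ and $e=\|f-\operatorname{span}_nG\|$. Approximating by $0$ gives $e\le r$. List the absolute values of the nonzero coefficients of $f$ as $a_1\ge a_2\ge\cdots$, continuing with zeros if the list is finite, and put $T=\sum_{i>n}a_i$. Keeping the $n$ largest terms of $f$ gives

$$e^2\le\sum_{i>n}a_i^2\le a_nT. \tag{3}$$

Likewise, $r^2=\sum_i a_i^2\le a_1b$. By the arithmetic–geometric mean inequality and $ma_n\le a_2+\dots+a_n$,

$$2\sqrt m\,e\ \le\ 2\sqrt{ma_nT}\ \le\ ma_n+T\ \le\ b-a_1\ \le\ b-r^2/b .$$

*Lower bound.* The left-hand side of (1) equals $t\sqrt m$, where

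$$t=\min\left\{\frac r{2\sqrt m},\ \frac{b-r}{2m}\right\}.$$

Put $c=b-(2m+1)t$, so that $c\ge r-t>0$. For each positive integer $N$, let

$$f_N=t\sum_{i=1}^{2m+1}g_i+\frac cN\sum_{i=1}^{N}g_i .$$

The first coefficient of $f_1$ is $t+c\ge r$, so $\|f_1\|\ge r$. Since $t\sqrt{2m+1}\le t\sqrt{3m}<r$, we can fix $N$ so large that

$$\|f_N\|\le t\sqrt{2m+1}+c/\sqrt N<r.$$

By continuity, some $f$ on the segment joining $f_1$ to $f_N$ has $\|f\|=r$.

At both ends of the segment, the coefficients are nonnegative, their sum is $b$, and each of the first $2m+1$ is at least $t$. The same therefore holds for $f$, and in particular $f\in S(b,r)$. Any $u\in\operatorname{span}_nG$ has at least $2m+1-n=m$ zeros among its first $2m+1$ coefficients. Hence $\|f-u\|\ge t\sqrt m$. □

### B. Proof of Theorem 2

The upper bounds are contained in (1). It remains to compare the lower bounds with $r/2$ and with $(b-r)/(2\sqrt m)$.

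In case i), the lower bound is $(b-r^2/b)/(4\sqrt m)$. It is at most $(b-r)/(2\sqrt m)$ by (2), and at most $r/2$ because $b\le r\sqrt{2m+1}<2r\sqrt m$.

In cases ii) and iii), we have $b^2>(2m+1)r^2$; in case iii) this follows from $b/r>\sqrt n+\sqrt{n-1}$. In particular $b>\sqrt3\,r>5r/3$, so $4(b-r)>b+r$. Multiplying by $b-r$ gives

$$4(b-r)^2>b^2-r^2>2mr^2.$$

Thus $(b-r)/(2\sqrt m)$ exceeds $r/(2\sqrt2)$, and so does $r/2$. □

### C. Proof of Theorem 3

Inequality (3) holds for every $f\in B(b)$ and every $n\ge1$, and gives $2\sqrt n\,e\le na_n+T\le b$. Conversely, take $f=\frac b{2n}\sum_{i=1}^{2n}g_i\in B(b)$. Any $u\in\operatorname{span}_nG$ has at least $n$ zeros among its first $2n$ coefficients, so $\|f-u\|\ge b/(2\sqrt n)$. □

## REFERENCES

[1] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," in *Séminaire d'Analyse Fonctionnelle*. Palaiseau, France: École Polytechnique, 1980–1981.

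[2] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, no. 1, pp. 608–613, 1992.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, May 1993.

[4] H. N. Mhaskar and C. A. Micchelli, "Dimension-independent bounds on the degree of approximation by neural networks," *IBM J. Res. Devel.*, vol. 38, no. 3, pp. 277–283, 1994.

[5] V. Kůrková, P. Savický, and K. Hlaváčková, "Representations and rates of approximation of real-valued Boolean functions by neural networks," *Neural Networks*, vol. 11, no. 4, pp. 651–659, 1998.

[6] V. Kůrková and M. Sanguineti, "Bounds on rates of variable-basis and neural-network approximation," *IEEE Trans. Inform. Theory*, vol. 47, no. 6, pp. 2659–2665, Sept. 2001.

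[7] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin, "One sketch for all: Fast algorithms for compressed sensing," in *Proc. 39th ACM Symp. Theory of Computing*, 2007, pp. 237–246.

[8] D. Needell, "Topics in compressed sensing," arXiv:0905.4482, 2009.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[10] T. Jahn and T. Ullrich, "On the optimal constants in the two-sided Stechkin inequalities," arXiv:2006.07441, 2020.
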